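# A Short Proof of the Limits of Multi-hop Reasoning Under Linguistic Imperfections

Claude

*Autonomous unpublished manuscript*

## Abstract

Khashabi, Sadeqi Azer, Khot, Sabharwal and Roth (2019) model text as a noisy image of a hidden graph on $n$ concepts. Their main theorem states that, under sufficient noise, no algorithm can reliably tell concepts joined by a path of length $d>\log n$ from disconnected concepts. Their argument goes through spectra of random Laplacians. We give a half-page proof that uses only independence. The meaning graph consists of two chains that may cross at each hop, and a single unreported hop hides which ends belong together. Every algorithm's advantage over guessing is exponentially small in $d$, and no lower bound on the spurious noise is needed.

## 1 Introduction

Multi-hop reasoning reaches a conclusion by chaining facts. When the facts come from text, some are missing and others are wrong, so long chains should be unreliable. Khashabi et al. (2019) formalize this with a hidden *meaning graph* and an observed *linguistic graph*. Their central result, Impossibility Result #2 (their Theorem 3, formally Theorem 13), applies to all algorithms: connectivity over more than logarithmically many hops cannot be inferred.

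Their argument deletes a minimum cut and compares the normalized Laplacians of the two resulting linguistic graphs. It uses the connectivity threshold for random graphs, a limit theorem for extreme eigenvalues, a matrix perturbation bound, and a Lipschitz representation of the decision rule. None of these is needed.

**Contributions.**

**1. Elementary Proof.** We prove the theorem by flipping one bit in the description of the meaning graph (Appendix C). The proof invokes no outside result.

**2. Explicit Bound.** The advantage of any algorithm is at most $(1-\theta)^d$ for an explicit $\theta>0$. This covers the theorem's whole parameter range, and holds even if the algorithm is told the meaning of every word.

**3. Scope of the Statement.** One clause of the original statement needs correcting. It excludes $\gamma$-accuracy for every $\gamma>0$, but a fair coin is $\frac12$-accurate. We exclude $\gamma$-*separation* for every $\gamma>0$, which is what the original argument aims at, and $\gamma$-accuracy for every $\gamma>\frac12$, which is optimal. Appendix D shows that two other stronger readings are also false.

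## 2 Overview of the Argument

**(A) Connectivity as parity.** Arrange concepts in layers of two. Join consecutive layers either *straight* or *crossed*. The top concept of the first layer reaches the top concept of the last layer exactly when the number of crossings is even.

**(B) One blank hop hides the parity.** With constant probability, the text reports no relation between two given consecutive layers. This probability is the same for straight and crossed hops. Data containing such a blank hop are therefore equally likely under the two parities, and a long chain almost always has a blank hop.

### 2.1 Example

Take the chains *kettle–steel–metal–conductor* and *ladle–oak–wood–insulator*. Crossing the middle hop links *steel* to *wood* and *oak* to *metal*, which disconnects *kettle* from *conductor*. If the text is silent about the middle hop, even perfect knowledge of the other hops favors neither world.

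## 3 Related Work

We know of no proof of the theorem besides the argument of Khashabi et al. (2019). Both of our ingredients are classical, and our contribution is to observe that together they suffice.

The reduction from parity to connectivity goes back to Furst, Saxe and Sipser (1984). Our graphs are the width-two case of the layered permutation graphs used by Beame, Impagliazzo and Pitassi (1998); see Chen et al. (2015) for the history. Abbe et al. (2024) use a related task, one cycle versus two, to study what Transformers can learn.

Bounding information by the probability that a path survives erasures is the idea of *information percolation* (Polyanskiy and Wu, 2018; Abbe and Boix, 2018), which builds on Evans and Schulman (1999). In that language, our instance is binary synchronization on a path, and our estimate is an elementary total-variation analogue of the path case.

For knowledge graphs, Li and Song (2026) note that two worlds with the same evidence cannot be distinguished. They also bound the success of rules that require a fully observed path. The theorem here concerns arbitrary rules and forces their accuracy down to chance.

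## 4 The Meaning-Language Interface

We recall the model of Khashabi et al. The meaning graph $G_M$ is undirected and has $n$ nodes.

**Words.** Each meaning $v$ has its own set $\mathcal O(v)$ of $\lambda$ words. These sets partition the nodes of the linguistic graph $G_L$.

**Edges.** Each pair of words with distinct meanings becomes an edge of $G_L$ independently. The probability is $p_+$ if the meanings are adjacent and $p_-$ otherwise. Write $a\oplus b=a+b-ab$. (If the original sampling loop is read as visiting each pair twice, replace $p_\pm$ by $p_\pm\oplus p_\pm$ in our bounds.)

**Similarity.** Each pair of words also receives an independent bit $\rho$. It equals $1$ with probability $1-\varepsilon_+$ if the words share a meaning, and with probability $\varepsilon_-$ otherwise. In particular, the law of $\rho$ does not depend on the edges of $G_M$.

## 5 Hypothesis Testing Setup

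An algorithm receives $G_L$, $\rho$, and two words $w\in\mathcal O(m)$ and $w'\in\mathcal O(m')$. In the *$d$-connectivity problem*, it must choose between two hypotheses about $G_M$:

- $h_1$: a path of length $d$ joins $m$ and $m'$.
- $h_2$: $m$ and $m'$ are disconnected.

The algorithm may be randomized and computationally unbounded. Its *accuracy* is the probability of a correct answer that it guarantees under both hypotheses. Its *separation* is the gap it guarantees between the probabilities of answering $h_1$ under $h_1$ and under $h_2$. Guarantees are worst-case over the hidden graph, as Khashabi et al. describe their bounds (their Section 7).

## 6 Main Result (Informal)

> **Theorem 1 (Impossibility Result; Informal).** Fix $\lambda$ and $p_+<1$. If $d>\log n$, every algorithm for the $d$-connectivity problem has separation at most $n^{-\Omega(1)}$ and accuracy at most $\frac12+n^{-\Omega(1)}$.

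Impossibility Result #2 is the special case $p_-\oplus\varepsilon_->\frac{c\log n}{\lambda n}$. The formal statement is in Appendix B and the complete proof is in Appendix C.

## 7 Implications and Practical Lessons

Incompleteness alone creates the barrier. It remains after all ambiguity and all false edges are removed. The size of the graph is also incidental, since any $d\to\infty$ drives the advantage to zero.

The bound should not be mistaken for an explanation of failures at two or three hops. For $\lambda=3$, $p_+=0.9$ and small $p_-$, the constant $\theta$ is about $10^{-18}$.

## 8 Conclusion

A long connectivity query can encode a parity, and losing one bit destroys a parity. This observation proves the general impossibility theorem for multi-hop reasoning, with fewer hypotheses and an explicit rate.

# Supplemental Material

## A Definitions: Instances, Accuracy, and Separation

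**Notation.** Logarithms are natural; another base changes only constants. $\mathcal B(r)$ is the largest number of nodes in a ball of radius $r$ in the meaning graph. $\mathbb P_G$ denotes probability over $G_L$, $\rho$ and the algorithm's coins when the meaning graph is $G$.

Khashabi et al. work throughout under the following assumptions (their Definition 5).

> **Definition 2 (Non-trivial Instances).** The parameters satisfy $p_-,\varepsilon_->0$, $\ 0<\varepsilon_+<\frac12<p_+<1$, and $p_-\ll p_+$ (in particular, $p_-\le p_+$). The meaning graph has $\omega(1)$ edges and satisfies $\mathcal B(d)\le b(n)$ for a given bound $b(n)=o(n)$.

A path of length $d$ forces $\mathcal B(d)\ge d+1$. We therefore assume $d+1\le b(n)$, since otherwise no instance satisfies $h_1$.

> **Definition 3 (Accuracy and Separation).** Let $G_1$ and $G_2$ range over non-trivial instances satisfying $h_1$ and $h_2$, respectively. An algorithm $\mathcal A$ is *$\gamma$-accurate* if always $\mathbb P_{G_i}[\mathcal A=h_i]\ge\gamma$ for $i=1,2$. It *$\gamma$-separates* the hypotheses if always
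> $$\mathbb P_{G_1}[\mathcal A=h_1]-\mathbb P_{G_2}[\mathcal A=h_1]\ge\gamma.$$

An *observation* $X_L$ in the original terminology corresponds to the algorithm that answers $h_1$ exactly when $X_L$ holds.

## B Main Results (Formal)

> **Theorem 4.** Let $d\ge1$ and $n\ge 2d+2$, let $\lambda,p_\pm,\varepsilon_\pm$ be arbitrary, and put
> $$\theta=\big((1-p_+)(1-p_-)\big)^{2\lambda^2}.$$
> For every algorithm $\mathcal A$, even one that knows $\mathcal O$, there are $n$-node meaning graphs $G_1$ satisfying $h_1$ and $G_2$ satisfying $h_2$ with
> $$\mathbb P_{G_1}[\mathcal A=h_1]-\mathbb P_{G_2}[\mathcal A=h_1]\le(1-\theta)^d.$$
> Each graph consists of two disjoint paths of length $d$ and isolated nodes.

> **Corollary 5 (formal statement of Theorem 1).** Fix $\lambda$, $p_+<1$, the ball bound $b$, and $\gamma>0$. There is an $n_0$ such that the following holds for all $n\ge n_0$, all $d>\log n$, and all non-trivial choices of the other parameters. No algorithm $\gamma$-separates $h_1$ from $h_2$, and no algorithm is $\frac{1+\gamma}{2}$-accurate.
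>
> More precisely, with $\theta_0=(1-p_+)^{4\lambda^2}$, separation is at most $n^{-\theta_0}$ and accuracy is at most $\frac12+\frac12n^{-\theta_0}$.

In particular, the corollary applies whenever $p_-\oplus\varepsilon_->\frac{c\log n}{\lambda n}$, for any $c>0$.

## C Proofs: Limitations of General Reasoning

### C.1 Main Argument

*Proof of Theorem 4.* For $0\le i\le d$, let *layer* $i$ consist of two meanings $(i,0)$ and $(i,1)$. Leave all other meanings isolated. Set $m=(0,0)$ and $m'=(d,0)$, and fix $\mathcal O$, $w$ and $w'$. For $x\in\{0,1\}^d$, let $G^x$ have the edges
$$\{(i-1,a),\ (i,\ a+x_i \bmod 2)\},\qquad 1\le i\le d,\quad a\in\{0,1\}.$$
These form two disjoint paths of length $d$, and the path starting at $m$ ends at $(d,\sum_i x_i \bmod 2)$. So $G^x$ satisfies $h_1$ if $x$ has even sum, and $h_2$ if $x$ has odd sum.

Let $P_x(y)$ be the probability of the data $y=(G_L,\rho)$ under $G^x$. Let $P_{\rm even}$ and $P_{\rm odd}$ be the averages of $P_x$ over the strings of even and odd sum.

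Let *hop* $i$ be the set of $4\lambda^2$ word pairs between layers $i-1$ and $i$. Call it *blank* if none of these pairs is an edge of $G_L$. For either value of $x_i$, exactly half of the pairs have adjacent meanings. Hence, under every $P_x$, the $d$ hops are blank independently, each with probability $\theta$.

Suppose hop $i$ is blank in $y$. By independence, $P_x(y)$ is $\theta$ times the probability of the rest of $y$, and the latter does not depend on $x_i$. So flipping $x_i$ preserves $P_x(y)$. This flip is a bijection between even and odd strings, and therefore
$$P_{\rm even}(y)=P_{\rm odd}(y)\quad\text{whenever $y$ has a blank hop.}$$

Let $f(y)\in[0,1]$ be the probability that $\mathcal A$ answers $h_1$ on $y$. Then
$$\sum_y f(y)\big(P_{\rm even}(y)-P_{\rm odd}(y)\big)\le P_{\rm even}(\text{no hop is blank})=(1-\theta)^d.$$
The left side is the average of $\mathbb P_{G^x}[\mathcal A=h_1]-\mathbb P_{G^{x'}}[\mathcal A=h_1]$ over even $x$ and odd $x'$. Some pair is at most the average. ∎

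*Proof of Corollary 5.* For large $n$ we have $2d+2\le 2b(n)\le n$, so Theorem 4 applies. Its graphs are non-trivial, since they have $\mathcal B(d)=d+1\le b(n)$ and $2d>2\log n$ edges. As $p_-\le p_+$, we have $\theta\ge\theta_0$, and so
$$\mathbb P_{G_1}[\mathcal A=h_1]-\mathbb P_{G_2}[\mathcal A=h_1]\le e^{-\theta_0d}<n^{-\theta_0}.$$
Equivalently, the two success probabilities sum to less than $1+n^{-\theta_0}$, so one of them is below $\frac12+\frac12n^{-\theta_0}$. Finally, $n^{-\theta_0}\le\gamma$ once $n\ge\gamma^{-1/\theta_0}$. ∎

This completes the proof of the main theorem.

### C.2 A Single Hard Graph

> **Remark 6.** Suppose the words receive uniformly random names and $\mathcal O$ is hidden. All the graphs $G^x$ are isomorphic, and the isomorphism type of $(G^x,m,m')$ depends only on the parity of $x$. So the law of the algorithm's input also depends only on the parity. The bound then holds for one fixed meaning graph, known to the algorithm, and two fixed queries: the ends of one path, and ends of different paths.

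## D Scope of the Statement: Further Details

Nothing in this appendix is used above. It shows that three stronger readings of the original statement are false.

**Accuracy below one half.** A fair coin is $\frac12$-accurate. The accuracy threshold in Corollary 5 therefore cannot be lowered.

**Uniformity in $p_+$.** The value of $n_0$ must depend on $p_+$. Take $\lambda=2$, $p_-=2c\log n/n$, and $\varepsilon_\pm=1-p_+=n^{-3}$. Except with probability $O(1/n)+n^2p_-^4=o(1)$, the bits $\rho$ identify all synonyms, and two meanings are adjacent exactly when all four of their word pairs are edges. The meaning graph is then recovered in full.

**Uniformly random instances.** The original argument passes through a lemma asserting indistinguishability on average over a distribution $\mathcal G$. This distribution is uniform on the tuples $(G,G',m,m')$ such that:

- $G$ has $n$ nodes and obeys the ball bound;
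- $G$ has an $m$–$m'$ path of length $d$;
- $G'$ is $G$ with a minimum $m$–$m'$ edge cut deleted.

That lemma infers equal decisions from nearby Laplacians, but a decision rule can separate nearby matrices. In fact, this average-case assertion fails. Here we follow the original formal definition, in which the path need not be a shortest one. Theorem 4 holds under either convention.

> **Proposition 7.** Fix $\lambda$, $c>0$ and $p_+\in(\frac12,1)$. Let $d=\lfloor\sqrt n\rfloor$, $b(n)=N=d+1$, and $p_-=2c\log n/n$. Draw $(G,G',m,m')$ from $\mathcal G$. The event that both $w$ and $w'$ have degree at least $N/10$ in $G_L$ has probability $1-o(1)$ under $G$ and $o(1)$ under $G'$.

*Proof.* A component with more than $N$ nodes contains a tree on $d+2$ nodes, whose radius is at most $(d+2)/2\le d$. So the ball bound says exactly that every component has at most $N$ nodes. The component $H$ of $m$ thus has $N$ nodes and a Hamiltonian $m$–$m'$ path. Condition on $m$, $m'$, the node set of $H$, and the graph outside $H$. The pair $(H,C)$, where $C$ is the deleted cut, is then uniform among the admissible pairs.

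Let $M=2^{\binom N2}$. A uniformly random graph on $N$ nodes is Hamiltonian with probability tending to $1$ (Pósa, 1976). By symmetry among endpoint pairs, there are at least $M/N^2$ admissible pairs for large $N$.

Call a pair *good* if all degrees of $H$ lie in $[0.4N,0.6N]$ and $C$ isolates $m$ or $m'$. Every minimum cut consists of the edges leaving a set $S$ of size $s\le N/2$ that contains exactly one of $m,m'$. We count the pairs that are not good by drawing $H$ uniformly from all $M$ graphs.

- *Case $s\ge3$.* The number of edges leaving $S$ is binomial with mean $\mu=s(N-s)/2$. A minimum cut has at most $N-1\le\frac34\mu$ edges when $N\ge19$. By Chernoff's bound, this has probability at most $e^{-\mu/32}\le e^{-sN/128}$. Summing over the at most $N^s$ sets of each size gives $e^{-\Omega(N)}$.
- *Case $s\le2$.* If all degrees are in range, a set of size two has at least $0.8N-2>0.6N\ge\deg m$ outgoing edges. So $s=1$ and the pair is good. By Chernoff's bound, some degree is out of range with probability $e^{-\Omega(N)}$, and there are at most $N^2$ sets $S$.

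Hence at most $Me^{-\Omega(N)}$ pairs are not good, an $o(1)$ fraction of the admissible pairs.

Now fix a good pair. Under $G$, the degrees of $w$ and $w'$ each dominate $\mathrm{Bin}(\lceil0.4N\rceil,\frac12)$, so both are at least $N/10$ with probability $1-o(1)$. Under $G'$, one of them has expected degree at most $\lambda np_-=O(\log n)=o(N)$, and Markov's inequality finishes the proof. ∎
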